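\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,mathtools,amsthm,amssymb,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\renewcommand{\paragraph}[1]{\vspace{0.4em}\noindent\textbf{#1}}
\newcommand{\itparagraph}[1]{\vspace{0.4em}\noindent\textit{#1}}

\title{Black-box Tuning of Piecewise Constant Losses:\\ $\sqrt T$ Regret in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online data-driven algorithm design, a learner tunes the $d$ parameters of an algorithm over a stream of $T$ problem instances. The loss on an instance is often piecewise constant in the parameters, with algebraic boundaries, and each evaluation of it costs one run of the algorithm. Balcan, Dick and Pegden obtained $\tilde O(\sqrt T)$ regret from one run per round by rewriting the algorithm so that it reports the piece containing its parameter. When that run reports only a loss value, the known bound is $\tilde O(T^{(d+1)/(d+2)})$.

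We show that the rewriting is unnecessary. Against smoothed adversaries, a learner that sees only loss values achieves $\tilde O(\sqrt T)$ regret in every fixed dimension with $(1+o(1))T$ runs in total. For $K$ unknown boundaries, constant smoothness and large $T$, the regret is $\tilde O(\sqrt{K^dT})$. This matches the semi-bandit bound and is optimal up to logarithms. The runs must be spread unevenly: with a constant number per instance, a single smoothed hyperplane already forces regret $\Omega(T^{d/(d+1)})$. The main tool is a procedure that recovers a piecewise constant function on every cell hit by a sample, without knowing the boundaries. We apply the results to greedy knapsack algorithms and to linkage clustering with a learned metric.
\end{abstract}

\section{Introduction}

\paragraph{Overview.} The cost of tuning an algorithm is usually dominated by the number of times it must be run. In the online setting, regret $\tilde O(\sqrt T)$ is possible if the learner computes the entire loss function of each instance, which takes many runs. With one run per instance, the known regret bound is $\tilde O(T^{(d+1)/(d+2)})$~\cite{BDV}. Balcan, Dick and Pegden~\cite{BDP} set out to combine the first regret with the second cost. Their solution is \emph{semi-bandit feedback}: a run returns a whole piece of the loss function, and with $M$ pieces the regret is $\tilde O(\sqrt{MT})$.

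Semi-bandit feedback has to be engineered for each algorithm family. It is obtained in~\cite{BDP} by adding bookkeeping to two one-parameter families, and by binary search for one-parameter families that never repeat an output. Neither method applies to a solver with several parameters whose code we cannot inspect. The pieces of its loss may be curved and nonconvex, their equations are unknown, and different pieces may have the same value.

We prove that loss values alone suffice for $\tilde O(\sqrt T)$ regret in every dimension, at essentially the cost of one run per round. Most instances are run once. A few randomly chosen instances are run many times, with the number of runs drawn from a heavy-tailed distribution.

\paragraph{Problem Setup.} The parameter space is $\cC=[0,1]^d$. A polynomial of degree at most $\Delta$ is \emph{normalized} if the absolute values of its nonconstant coefficients sum to at most $1$. A loss $\ell:\cC\to[0,1]$ \emph{has $K$ boundaries} if there are normalized polynomials $q_1,\dots,q_K$ such that $\ell(\rho)$ depends only on the sign vector $(\operatorname{sign}q_j(\rho))_{j\le K}$. This is the piecewise structure of~\cite{BDDKSV} with polynomial boundaries and constant pieces. It covers the knapsack and clustering families of~\cite{BDP}.

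As in~\cite{BDP}, the adversary is oblivious and smoothed. The losses $\ell_1,\dots,\ell_T$, together with their boundaries, are independent but need not be identically distributed. In round $t$ the learner plays $\rho_t$ and incurs and observes $\ell_t(\rho_t)$, which counts as one \emph{evaluation}. It may then evaluate $\ell_t$ at further points, chosen adaptively. These evaluations count toward its budget but incur no loss. Evaluations are exact, and the learner sees nothing else. We call this \emph{black-box feedback}. The regret is
\[
\E\Bigl[\sum_{t=1}^T\ell_t(\rho_t)-\min_{\rho\in\cC}\sum_{t=1}^T\ell_t(\rho)\Bigr].
\]

We fix a \emph{margin} $\gamma\in(0,1]$, which is inverse polynomial in all our applications. Divide $\cC$ into cubes of side $h=1/(2\lceil\Delta/\gamma\rceil)$. Let $G$ be the set of their centers, and let $[y]$ be the center of a cube containing $y$. Constants may depend on $d$ and $\Delta$, and $\tilde O(\cdot)$ also hides powers of $L=\ln(eKT/\gamma)$. All density bounds $\kappa$ are at least $1$.

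\paragraph{Main Results and Techniques.}

\itparagraph{Black-box Regret Bounds.} The simplest form of our result concerns boundaries with smoothed coefficients. The values on the pieces are arbitrary and may depend on the realized boundaries.

\begin{theorem}\label{thm:main}
Suppose that in each round the $K$ boundaries are independent, and that the coefficient vector of each has density at most $\kappa$. For every $b\in(0,1]$ there is a black-box learner, knowing only $d,\Delta,K,\kappa$ and $T$, that makes at most $(1+b)T$ evaluations and has regret
\[
\tilde O\Bigl(\sqrt{(K\kappa)^dT/b}+K^{d+2}/b\Bigr).
\]
\end{theorem}

Taking $b=1/\ln T$ gives $\tilde O(\sqrt T)$ regret from $(1+o(1))T$ runs. There is also an offline consequence. For i.i.d.\ instances, returning a uniformly random $\rho_t$ gives expected excess loss $\epsilon$ after $\tilde O((K\kappa)^d/\epsilon^2+K^{d+2}/\epsilon)$ runs. Thus tuning $d$ parameters has the same exponent in $\epsilon$ as estimating the mean loss of one configuration.

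Both the bound and the uneven use of the budget are necessary.

\begin{theorem}\label{thm:lower}
Let $\Delta=1$. There is a constant $\kappa=\kappa(d)$ such that every learner of the following kinds has the stated regret on some i.i.d.\ sequence satisfying the hypothesis of Theorem~\ref{thm:main}.
\begin{enumerate}[nosep,label=(\alph*)]
\item With one evaluation per round and $K=1$, the regret is $\Omega(T^{(d+1)/(d+2)})$.
\item With at most $k$ evaluations in every round and $K=1$, the regret is $\Omega(2^{-k/(d+1)}T^{d/(d+1)})$.
\item With at most $2T$ evaluations in total, $K$ sufficiently large and $T\ge K^d$, the regret is $\Omega(\sqrt{(K/\ln K)^dT})$. This holds even if the boundaries of $\ell_t$ are revealed once $\rho_t$ is played.
\end{enumerate}
\end{theorem}

For this class and $T\ge K^{d+4}$, the minimax regret with $2T$ runs is therefore $\tilde\Theta(\sqrt{K^dT})$, whether or not the runs return semi-bandit feedback.

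The upper bound has two ingredients. The first is a reconstruction procedure. Given a set of sample points, it spends $\tilde O(K^{d+2})$ further evaluations and returns a function that is correct on \emph{every cell containing a sample point}. Small average error would not be enough, because the best parameter in hindsight could lie in the error region. The second ingredient is a multilevel estimator. An approximation from $m$ samples has error of order $1/m$ in every dimension, so it is enough to compute it on about a $1/m$ fraction of the rounds.

\itparagraph{General Tools for Verifying Cell Dispersion.} Dispersion~\cite{BDV,BDP} says that a fixed parameter is rarely close to a boundary. We need to know that it is rarely inside a small cell.

\begin{definition}\label{def:cell}
The \emph{cells} of a loss are the connected components of $\{\rho\in\cC:\min_j|q_j(\rho)|>\gamma\}$. Given a probability measure $\nu$ on $\cC$, let $\nu_t(x)$ be the $\nu$-measure of the cell of $\ell_t$ containing $x$, or $0$ if $x$ is in no cell. The losses are \emph{$f$-cell-dispersed} for $\nu$ if $\Pr(\nu_t(x)\le v)\le f(v)$ for all $t$, all $x\in G$ and all $v\ge0$.
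\end{definition}

Some condition of this kind is needed. Suppose the loss is $1$ everywhere, except that with probability $\epsilon$ it is $0$ on a fixed but unknown ball of volume $v$. If $\epsilon vT$ is a small constant, then $2T$ evaluations will probably never see a zero, and the regret is $\Omega(\epsilon T)$.

We bound the regret for every $f$, and a linear $f$ gives $\tilde O(\sqrt T)$. Section~\ref{sec:recipe} verifies such a bound for smoothed polynomials and for algorithms that compare affine scores. It also shows that \emph{every} family of losses with $K$ boundaries has a suitable measure $\nu$, provided the adversary is smooth relative to a base distribution under which a fixed parameter rarely falls within the margin of a boundary.

\itparagraph{Explicit Comparison for Knapsack.} For the one-parameter greedy family on $n$ items, with losses scaled to $[0,1]$, the guarantees are as follows. The first three are from~\cite{BDV,BDP}.
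\begin{itemize}[nosep,leftmargin=*]
\item \textit{Full information.} Regret $\tilde O(\sqrt T)$, using $O(n^2)$ runs per round.
\item \textit{Bandit feedback.} Regret $\tilde O(n^2T^{2/3})$, using one run per round.
\item \textit{Semi-bandit feedback.} Regret $\tilde O(n\sqrt T)$, using one run per round of a modified algorithm.
\item \textit{Black-box feedback.} Regret $\tilde O(n\sqrt T)$ plus terms of lower order in $T$, using on average two runs per round of the unmodified algorithm. With $d$ parameters the leading term is $\tilde O(n^d\sqrt T)$.
\end{itemize}

\paragraph{Related Work.} Online algorithm selection was studied by Gupta and Roughgarden~\cite{GR}, Cohen-Addad and Kanade~\cite{CK}, and Balcan, Dick and Vitercik~\cite{BDV}. The dispersion tools of~\cite{BDP} were later extended to algebraic boundaries in any dimension~\cite{BS} and to Pfaffian boundaries~\cite{BNS}. Other work speeds up the enumeration of pieces by following the execution of the algorithm~\cite{BDL,BSS}, or speeds up the learner's sampling step~\cite{MBB}.

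Multi-point feedback was introduced for convex losses in~\cite{ADX}. The closest result for nonconvex losses is due to Eldowa et al.~\cite{ERCMG}. They use differences along a hierarchy to obtain $\sqrt T$ regret for Lipschitz losses from two evaluations per round when $d\le2$, and they charge both evaluations to the regret. By Theorem~\ref{thm:lower}(b), no method with a fixed number of evaluations per round attains our rate when $d\ge2$. Examining only a random subset of the rounds is the idea behind label-efficient prediction~\cite{CLS}.

Several of our tools are borrowed. The estimator is multilevel Monte Carlo~\cite{Heinrich,Giles} with a random level~\cite{RG}. Bisection is a standard way to learn polytopes from queries~\cite{GK}. Our reconstruction uses a quantitative form of the finite-degree Zariski closure~\cite{NW}, expressed through a Christoffel function as in~\cite{Marx}, and it terminates by the determinant argument familiar from linear bandits~\cite{APS}. Theorem~\ref{thm:design} follows the optimal design argument of Kiefer and Wolfowitz~\cite{KW}. Theorem~\ref{thm:lower}(b) uses chi-square contraction as in~\cite{ACT}.

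\section{Black-box Optimization of Piecewise Constant Functions}\label{sec:online}

This section gives the learner and its regret bound. The proofs, including that of Theorem~\ref{thm:lower}, are in Appendix~\ref{app:online}.

We use two standard facts. First, a normalized polynomial is $\Delta$-Lipschitz on $\cC$ in the maximum norm. Second, $s$ polynomials of bounded degree in $d$ variables realize $O(s^d)$ sign vectors, and the complement of the union of their zero sets has $O(s^d)$ components~\cite{Warren,PR}. Applying this to the polynomials $q_j\pm\gamma$ and the facets of a box shows that $\{\min_j|q_j|>\gamma\}$ has $O(K^d)$ components within any box. Let $M=O(K^d)$ bound both the number of cells and the number of sign vectors of a loss.

\subsection{Reconstructing a Loss from its Values}

Join the centers of any two grid cubes that share a facet by a segment, called an \emph{edge}. The idea is to cut edges until no path connects two sample points with different losses. As long as such a path exists, bisection along it finds a boundary point. We then cut wherever all polynomials of degree at most $K\Delta$ that vanish at the known boundary points must also vanish. The product of the true boundaries is one such polynomial, so we never cut inside a cell. Each new point imposes a new linear condition, so the process ends quickly.

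Bisection locates boundary points only approximately, so Algorithm~\ref{alg:rec} uses a stable version of this rule. Let $\phi(y)\in\R^N$ list the $N=\binom{K\Delta+d}{d}$ monomials of degree at most $K\Delta$, and set
\[
\tau=(\gamma/4)^K,\qquad s_0=2N\log_2(4N/\tau^2),\qquad \delta=\frac{\tau}{K\Delta\sqrt{2s_0}}.
\]

\begin{algorithm}[ht]
\noindent\textbf{Input:} Evaluation access to $\ell$, and a set $S\subseteq G$.
\begin{enumerate}[nosep,leftmargin=*]
\item Evaluate $\ell$ on $S$ and set $\Sigma\leftarrow(\tau^2/2)I$. At any time, call an edge \emph{open} if $\phi(y)^\top\Sigma^{-1}\phi(y)>1$ for every point $y$ on it.
\item While a simple path of open edges joins two points of $S$ with different losses:
\begin{enumerate}[nosep,leftmargin=*]
\item Bisect the path to find an edge whose endpoints have different losses.
\item Bisect this edge to find a segment of length at most $\delta$ whose endpoints have different losses.
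\item Let $z$ be an endpoint of this segment and set $\Sigma\leftarrow\Sigma+\phi(z)\phi(z)^\top$.
\end{enumerate}
\item Return $g:G\to[0,1]$, where $g(x)$ is the common loss of the points of $S$ connected to $x$ by open edges, or $0$ if there are none.
\end{enumerate}
\caption{Cell Reconstruction}\label{alg:rec}
\end{algorithm}

\begin{theorem}\label{thm:rec}
On any loss with $K$ boundaries, Algorithm~\ref{alg:rec} makes at most $|S|+Q$ evaluations, where $Q=O(K^{d+2}L^2)$. If a cell $A$ contains a point $y$ with $[y]\in S$, then $g=\ell$ on $A\cap G$.
\end{theorem}

This theorem needs no smoothness or general position, and it places no restriction on the values of the pieces. We take $Q\ge2$.

\subsection{Multilevel Exponential Weights}

Given a loss $\ell$ and a distribution $p$ on $G$, a \emph{level-$j$ sketch} is a random function $g_j:G\to[0,1]$ defined as follows.
\begin{itemize}[nosep,leftmargin=*]
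\item For $j=0$, let $g_0=0$.
\item For $1<2^j<Q$, evaluate $\ell$ at $2^j$ independent points from $p$. Among the partitions of $G$ by the sign vectors of $K$ normalized polynomials, choose one in which the observed values agree within each part. Give each part its observed value, or $0$ if it contains no sample.
\item For $2^j\ge Q$, run Algorithm~\ref{alg:rec} on $2^j$ independent points from $p$ together with $2^j$ independent points $[y]$, $y\sim\nu$.
\end{itemize}

\begin{lemma}\label{lem:sketch}
A level-$j$ sketch uses at most $3\cdot2^j$ evaluations. Let $Z$ be the set of grid points in no cell. For some $V=O(K^dL)$ and all $j\ge0$,
\[
\E\,p(\{g_j\ne\ell\})\le V2^{-j}+p(Z).
\]
If $2^j\ge Q$ and $x\in G$ lies in a cell $A$, then $\Pr(g_j(x)\ne\ell(x))\le\exp(-2^j\nu(A))$.
\end{lemma}

In Algorithm~\ref{alg:ml}, the samples from $p$ control the variance of the loss estimates. The samples from $\nu$ control their bias at the best parameter.

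\begin{algorithm}[ht]
\noindent\textbf{Parameters:} Budget $b\in(0,1]$, measure $\nu$, and $m=2^J\ge Q$. Let $\pi_j=b2^{-j}/(10J)$ and $\lambda=\pi_J$.

\noindent For $t=1,\dots,T$:
\begin{enumerate}[nosep,leftmargin=*]
\item Play $\rho_t\sim p_t$, where $p_t(x)\propto\exp(-\lambda\sum_{s<t}\hat\ell_s(x))$ for $x\in G$.
\item Select level $j\in\{1,\dots,J\}$ with probability $\pi_j$, and no level with the remaining probability. Selecting $j$ incurs a charge of $5\cdot2^j$.
\item If no level is selected, or the charges so far exceed $bT$, set $\hat\ell_t=0$. Otherwise compute sketches $g_j$ and $g_{j-1}$ for $(\ell_t,p_t)$ and set $\hat\ell_t=(g_j-g_{j-1})/\pi_j$.
\end{enumerate}
\caption{Multilevel Exponential Weights}\label{alg:ml}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Let the losses be independent, have $K$ boundaries, and be $f$-cell-dispersed for $\nu$. Algorithm~\ref{alg:ml} makes at most $(1+b)T$ evaluations and has regret
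\[
O\Bigl(\frac{L^2m}{b}+\frac{L^2K^dT}{m}+Tf\Bigl(\frac{\ln T}{m}\Bigr)\Bigr).
\]
In particular, if $f(v)\le\Gamma v+O(1/T)$, then taking $m$ to be the least power of two that is at least $\max\{Q,\sqrt{b(K^d+\Gamma)T}\}$ gives regret $\tilde O(\sqrt{(K^d+\Gamma)T/b}+K^{d+2}/b)$.
\end{theorem}

The resource we optimize is the number of evaluations. The low-level sketches use an exhaustive search whose time is exponential in $K$. To avoid it, set $g_j=0$ whenever $2^j<Q$. Lemma~\ref{lem:sketch} then holds with $V=\max\{Q,M\}$, so the regret is $\tilde O(\sqrt{(K^{d+2}+\Gamma)T/b}+K^{d+2}/b)$. Testing whether an edge is open is a univariate polynomial positivity test. For fixed $d$, and given a sampler for $\nu$, this version therefore uses a number of arithmetic operations polynomial in $K$, $T$ and $1/\gamma$.

\section{A Recipe for Verifying Cell Dispersion}\label{sec:recipe}

Cells of measure at most $v$ cover total measure at most $Mv$. Thus a linear bound always holds for an average point outside the margins, and the task is to obtain it for every point. We give three ways to do so. The first two are proved in Appendix~\ref{app:recipe}.

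Both use a fixed measure $\nu_0$, with density proportional to $\prod_i(h+\min\{y_i,1-y_i\})^{-1}$. The extra weight near the faces of $\cC$ means that we need not assume an interior minimizer. For $x\in G$ let $w_i=\min\{x_i,1-x_i\}\ge h/2$ and $B_x=\prod_i[x_i-w_i,x_i+w_i]\subseteq\cC$. On $B_x$ the $i$th factor of the density is at least $1/(4w_i)$, and its integral over $[0,1]$ is $O(L)$. Hence, for every measurable $A$,
\begin{equation}\label{eq:box}
\frac{\vol(A\cap B_x)}{\vol(B_x)}=O\bigl(L^d\nu_0(A)\bigr).
\end{equation}

When the coefficients are smoothed, we can average over translations of the few boundaries that pass near $x$.

\begin{theorem}\label{thm:poly}
Under the hypothesis of Theorem~\ref{thm:main}, and for $\gamma\le1/(K\kappa)$, the losses are $f$-cell-dispersed for $\nu_0$ with $f(v)=O(K\kappa\gamma+(K\kappa L)^dv)$.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:regret} and~\ref{thm:poly} with $\gamma=1/(K\kappa T)$.

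In many families the boundaries are strongly dependent, because they arise from comparisons among a small set of scores. Here a direct argument gives a bound that is better than linear.

\begin{theorem}\label{thm:scores}
Suppose the boundaries of each loss are the pairwise differences of $n\ge2$ affine functions $\sigma_1,\dots,\sigma_n$ with $\|\nabla\sigma_i\|_1\le1/2$. Suppose that for each fixed $\rho$ the values $\sigma_i(\rho)$ are independent with densities at most $\kappa$, and let $\Lambda=n^2\kappa$. Then the losses are $f$-cell-dispersed for $\nu_0$ with
\[
f(v)=O\bigl(\Lambda\gamma+L^{2d+2}\Lambda^{d+1}v^{1+1/d}\bigr).
\]
\end{theorem}

Finally, if $\nu$ may depend on the family, no geometric argument is needed.

\begin{theorem}\label{thm:design}
Let $\mu$ be any distribution over losses with $K$ boundaries, and let $\eta=\max_{x\in G}\Pr_\mu(x\text{ is in no cell})$. There is a measure $\nu$, depending only on $\mu$ and $\gamma$, such that all losses whose laws have density at most $\kappa$ with respect to $\mu$ are $f$-cell-dispersed for $\nu$ with $f(v)=\kappa(\eta+Mv)$.
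\end{theorem}
\begin{proof}
For nonempty $S\subseteq G$, let $\omega_S$ be the $\mu$-probability that $S=A\cap G$ for some cell $A$. Then $\sum_S\omega_S\le M$. Let $\nu$ maximize $\sum_S\omega_S\ln\nu(S)$ over distributions on $G$, where we sum only over $S$ with $\omega_S>0$. The objective is upper semicontinuous and is finite at the uniform distribution. So a maximizer exists, and it gives each such $S$ positive mass. The derivative toward the point mass at $x$ is nonpositive, which gives
\[
\sum_{S\ni x}\frac{\omega_S}{\nu(S)}\le\sum_S\omega_S\le M.
\]
Thus $x$ lies in a cell of measure at most $v$ with $\mu$-probability at most $Mv$. Add $\eta$ and multiply by $\kappa$.
\end{proof}

For example, suppose that $\Pr_\mu(|q_j(\rho)|\le\gamma)=O(\gamma^a)$ for some $a>0$, uniformly in $j$ and $\rho$. An inverse polynomial margin then gives regret $\tilde O(\sqrt{\kappa K^dT}+K^{d+2})$ from $2T$ evaluations. Here $\kappa$ bounds the density of the whole instance, so it can be exponential in the instance size. The applications below avoid this dependence.

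\section{Online Data-driven Algorithm Design with Black-box Feedback}\label{sec:apps}

We now treat the families studied in~\cite{BDP}, with more parameters. A random variable is \emph{$\kappa$-smooth} if its density is at most $\kappa$. All smoothed quantities are independent, and the algorithms break ties by a fixed rule.

\subsection{Greedy Algorithms for Knapsack}

Consider knapsack with $d$ resources, each of capacity $C$. Item $i$ has a $\kappa$-smooth value $v_i\in[0,1]$ and arbitrary sizes $s_{i1},\dots,s_{id}\in[1,C]$. The greedy algorithm scans the items in decreasing order of $v_i/\prod_ks_{ik}^{R\rho_k}$ and takes each item that still fits. Here $R$ sets the range of the exponents. The loss is one minus the packed value divided by $C$. For $d=1$ this is the family of~\cite{GR,BDP}.

\begin{corollary}
Let $W=\max\{1,2dR\ln C\}$ and $\Lambda=n^2\kappa W$. With at most $2T$ runs of the greedy algorithm, Algorithm~\ref{alg:ml} achieves regret
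\[
\tilde O\bigl(n^d\sqrt T+(\Lambda^{d+1}T)^{d/(2d+1)}+n^{2d+4}\bigr).
\]
\end{corollary}
\begin{proof}
The output depends on $\rho$ only through comparisons of the scores $\sigma_i(\rho)=(\ln v_i-R\sum_k\rho_k\ln s_{ik})/W$. Since $v_i\le1$, the variable $\ln v_i$ is $\kappa$-smooth, so each score is $\kappa W$-smooth. Apply Theorems~\ref{thm:scores} and~\ref{thm:regret} with $K=\binom n2$, $b=1$ and $\gamma=1/(\Lambda T)$. The regret is $\tilde O(m+n^{2d}T/m+\Lambda^{d+1}Tm^{-1-1/d})$. Choose $m$ within a factor of two above the largest of $Q$, $n^d\sqrt T$ and $(\Lambda^{d+1}T)^{d/(2d+1)}$.
\end{proof}

Since $d/(2d+1)<1/2$, the smoothness enters the leading term only through logarithms, as it does under semi-bandit feedback.

\subsection{Learning a Metric and a Linkage Rule for Clustering}

An instance consists of two symmetric distance matrices $D_0,D_1$ on $n\ge3$ points, with $\kappa$-smooth entries in $[0,1]$. Given $(\rho,\alpha)\in[0,1]^2$, let $D_\alpha=(1-\alpha)D_0+\alpha D_1$. The algorithm repeatedly merges the two clusters $X,Y$ that minimize
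\[
(1-\rho)\min_{e\in X\times Y}D_\alpha(e)+\rho\max_{e\in X\times Y}D_\alpha(e).
\]
The loss is any $[0,1]$-valued function of the instance and the resulting tree. Dispersion for this family is analyzed in~\cite{BDP}, but no semi-bandit procedure is given there. Its boundaries are both curved and dependent. We prove the following in Appendix~\ref{app:apps}.

\begin{lemma}\label{lem:link}
These losses have $K\le n^8$ boundaries of degree at most two. They are $f$-cell-dispersed, for an explicit measure, with $f(v)=O(K\kappa\gamma+(K\kappa L)^2v)$.
\end{lemma}

Theorem~\ref{thm:regret} with $\gamma=1/(K\kappa T)$ now gives the regret bound.

\begin{corollary}
With at most $2T$ runs of the clustering algorithm, Algorithm~\ref{alg:ml} tunes $(\rho,\alpha)$ with regret $\tilde O(n^8\kappa\sqrt T+n^{32})$.
\end{corollary}

\section{Conclusion}

For smoothed piecewise constant losses with algebraic boundaries, $\tilde O(\sqrt T)$ regret requires neither access to the algorithm's code nor substantially more than one run per round, in any fixed dimension. For $d\ge2$ it does require the freedom to concentrate runs on a few instances. We have not optimized the additive term $K^{d+2}$, and we do not know whether the optimal leading term can be attained in time polynomial in $K$.

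\appendix

\section{Appendix for Black-box Optimization (Section~\ref{sec:online})}\label{app:online}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
\textit{Number of evaluations.} Each point $z$ lies on an open edge, so its update multiplies $\det\Sigma$ by $1+\phi(z)^\top\Sigma^{-1}\phi(z)>2$. Also $\|\phi(z)\|_2^2\le N$. After $s$ updates we therefore have
\[
2^s(\tau^2/2)^N\le\det\Sigma\le(\operatorname{tr}\Sigma/N)^N\le(\tau^2/2+s)^N.
\]
With $u=s/N$ this gives $u\le\log_2(1+u)+\log_2(2N/\tau^2)$. Since $\log_2(1+u)\le1+u/2$, we get $s\le s_0=O(K^{d+1}L)$. Each iteration uses $O(\log|G|+\log(1/\delta))=O(KL)$ evaluations, which proves the bound on $Q$.

\itparagraph{Edges away from the boundaries stay open.} Let $P$ be the product of $q_j/2$ over those $j$ for which $q_j$ has a zero in $\cC$. The constant term of such a $q_j$ has absolute value at most $1$. Hence $P=\ip{\theta}{\phi(\cdot)}$ with $\|\theta\|_1\le1$, and $P$ is $K\Delta$-Lipschitz on $\cC$.

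The endpoints of the segment found in step 2(b) have different sign vectors, so $P$ vanishes somewhere on it. Thus $|P(z)|\le K\Delta\delta$ for every point $z$ used in an update. At all times,
\[
\theta^\top\Sigma\theta=\frac{\tau^2}{2}\|\theta\|_2^2+\sum_zP(z)^2\le\frac{\tau^2}{2}+s_0(K\Delta\delta)^2=\tau^2.
\]
By Cauchy--Schwarz, $P(y)^2\le\tau^2\,\phi(y)^\top\Sigma^{-1}\phi(y)$ for all $y$. If $\min_j|q_j(y)|>\gamma/2$, then $|P(y)|>\tau$. So an edge on which $\min_j|q_j|>\gamma/2$ is always open.

\itparagraph{Cells stay connected.} Consider the closed grid cubes that meet a cell $A$. On each of them $\min_j|q_j|>\gamma-\Delta h\ge\gamma/2$. Since $A$ is connected, any two are joined by a chain of such cubes in which consecutive cubes share a point of $A$. All cubes containing a given point are connected to one another through common facets. It follows that any $x\in A\cap G$ is joined to $[y]\in S$ by a path of edges on which $\min_j|q_j|>\gamma/2$. This path is open at termination, and the sign vector is constant along it. Therefore $g(x)=\ell([y])=\ell(x)$.
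\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The evaluation count and the case $j=0$ are immediate.

For $1<2^j<Q$ we use Occam's razor~\cite{BEHW}. A suitable partition exists, since the true boundaries give one. The sign vector bound, applied in coefficient space, shows that polynomials of degree at most $\Delta$ have $|G|^{O(1)}$ sign patterns on $G$. So there are $|G|^{O(K)}$ candidate partitions, each with at most $M$ parts. Each part receives $0$ or one of the at most $M$ values of $\ell$. Thus $g_j$ belongs to a class $\mathcal H$ that does not depend on the sample and has $\ln|\mathcal H|=O(K\ln|G|+M\ln(M+1))=O(K^dL)$. Since $g_j$ agrees with $\ell$ on the sample,
\[
\Pr\bigl(p(\{g_j\ne\ell\})>u\bigr)\le\min\{1,|\mathcal H|e^{-2^ju}\}.
\]
Integrating over $u$ bounds the expected error by $(1+\ln|\mathcal H|)2^{-j}$.

For $2^j\ge Q$, Theorem~\ref{thm:rec} shows that errors occur only in $Z$ and in cells missed by the samples. The expected error is at most $p(Z)+\sum_Ap(A)(1-p(A))^{2^j}\le p(Z)+M2^{-j}$. Finally, the samples from $\nu$ miss a cell $A$ with probability at most $\exp(-2^j\nu(A))$.
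\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The sketches at levels $j$ and $j-1$ together use fewer than $5\cdot2^j$ evaluations, so the budget is respected. We may assume $m\le T$, since otherwise the regret bound is trivial. Then $J=O(L)$.

The charges are independent, have mean $b/2$, and are at most $5m$. By Chebyshev's inequality their sum exceeds $bT$ with probability at most $10m/(bT)$. Removing the budget test therefore changes the regret by at most $10m/b$. We analyze the algorithm without that test.

We have $|\lambda\hat\ell_t|\le1$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. The usual analysis of exponential weights gives, for every $x\in G$,
\begin{equation}\label{eq:hedge}
\sum_t\ip{p_t}{\hat\ell_t}-\sum_t\hat\ell_t(x)\le\frac{\ln|G|}{\lambda}+\lambda\sum_t\ip{p_t}{\hat\ell_t^{\,2}}.
\end{equation}
Let $\E_t$ condition on the whole sequence of losses and boundaries, and on the learner's randomness before round $t$. The expected sketches telescope, so $\bar\ell_t:=\E_t\hat\ell_t$ is the mean of a level-$J$ sketch for $(\ell_t,p_t)$. Let $z_t$ be the $p_t$-mass of the grid points in no cell of $\ell_t$.

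\itparagraph{Variance.} Since $(g_j-g_{j-1})^2\le\ind{g_j\ne\ell_t}+\ind{g_{j-1}\ne\ell_t}$ and $\lambda/\pi_j=2^j/m$, Lemma~\ref{lem:sketch} gives
\[
\lambda\,\E_t\ip{p_t}{\hat\ell_t^{\,2}}\le\sum_{j=1}^J\frac{2^j}{m}\bigl(3V2^{-j}+2z_t\bigr)\le\frac{3JV}{m}+4z_t.
\]

\itparagraph{Bias.} The same lemma gives $\ip{p_t}{\ell_t-\bar\ell_t}\le V/m+z_t$. Let $\rho^*$ minimize the total loss, and put $x^*=[\rho^*]$ and $v=(\ln T)/m$. If $\nu_t(x^*)>v$, then $x^*$ lies in a cell, so $\ell_t(x^*)=\ell_t(\rho^*)$ by the Lipschitz bound. In that case the level-$J$ sketch is wrong at $x^*$ with probability at most $1/T$. Writing $Y(x)=|\{t:\nu_t(x)\le v\}|$, we obtain
\[
\sum_t\bar\ell_t(x^*)\le\sum_t\ell_t(\rho^*)+1+\max_{x\in G}Y(x).
\]

\itparagraph{Combined bound.} The point $x^*$ is determined by the losses, so we may take expectations in~\eqref{eq:hedge} with $x=x^*$. The regret is at most
\[
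\frac{10Jm\ln|G|}{b}+\frac{(3J+1)VT}{m}+5\sum_t\E z_t+1+\E\max_xY(x).
\]
Since $p_t$ is independent of the boundaries in round $t$, we have $\E z_t\le f(v)$. By Jensen's inequality and independence across rounds,
\[
\E\max_xY(x)\le\ln\sum_{x\in G}\E e^{Y(x)}\le\ln|G|+(e-1)Tf(v).
\]
Substituting $J=O(L)$, $\ln|G|=O(L)$ and $V=O(K^dL)$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

All three parts of Theorem~\ref{thm:lower} use the following standard argument. A transcript includes the learner's random seed.

\begin{lemma}\label{lem:test}
Let $P_0$ and $(P_c)_{c\in\cN}$ be laws of the transcript, with $|\cN|\ge4$ and $\sum_c\mathrm{KL}(P_0\|P_c)\le|\cN|/8$. Let the sets $U_c\subseteq\R^d$ be disjoint. Then for some $c$, the expected number of rounds with $\rho_t\notin U_c$ under $P_c$ is at least $T/2$.
\end{lemma}
\begin{proof}
Under $P_0$, the expected number of plays in $U_c$, averaged over $c$, is at most $T/4$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_c$ is at most $1/4$. Passing to $P_c$ thus adds at most $T/4$ on average.
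\end{proof}

Let $\mu_0$ be the uniform distribution on $X=[-1/d,1/d]^d\times[-2,2]$. A point $(a,a_0)\in X$ represents the normalized boundary $q(\rho)=\ip a\rho+a_0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
The loss is $\ell(\rho)=\ind{q(\rho)>0}$. Under $\mu_0$ its mean is $1/2$ everywhere. We perturb the density among the hyperplanes that pass near a point $c$, so that the mean loss dips near $c$.

Choose a smooth $\Phi$ supported in $[-1,1]$ such that $\Psi=\Phi^{(d+1)}$ satisfies $\Psi(0)=\max\Psi>0$ and $|\Psi'|\le1/2$. Any nonzero smooth bump can be translated and scaled to have these properties. Let $\omega:\R^d\to[0,1]$ be smooth, nonzero and supported in $[-1/d,1/d]^d$. For $c\in\cC$ and $r\in(0,1]$, define
\[
\chi_c(a,a_0)=\omega(a)\,\Psi'\Bigl(\frac{\ip ac+a_0}{r}\Bigr),\qquad \mu_c=(1+\chi_c)\mu_0.
\]
The function $\chi_c$ is supported in $X$, integrates to zero, and has $|\chi_c|\le1/2$. So $\mu_c$ is a probability distribution with density $O(1)$.

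If $F$ is the $(d+1)$st derivative of a fixed smooth compactly supported function, then integrating by parts $d+1$ times in the direction of $\xi$ gives
\begin{equation}\label{eq:decay}
\Bigl|\int\omega(a)^iF(\ip a\xi)\,da\Bigr|=O\bigl((1+\|\xi\|_2)^{-d-1}\bigr),\qquad i=1,2.
\end{equation}

\itparagraph{The mean loss.} Integrating over $a_0$ gives
\[
\E_{\mu_c}\ell(\rho)=\frac12-r\beta\Bigl(\frac{c-\rho}{r}\Bigr),\qquad \beta(\xi)=\frac1{\vol(X)}\int\omega(a)\Psi(\ip a\xi)\,da.
\]
The function $\beta$ has a positive maximum at $0$. By~\eqref{eq:decay} there is a constant $R\ge1$ with $\beta(\xi)\le\beta(0)/2$ whenever $\|\xi\|_2\ge R$. Let $\cN=\cC\cap(2Rr\mathbb Z)^d$, so $|\cN|=\Theta(r^{-d})$. Let $U_c$ be the open ball of radius $Rr$ about $c$. Under $\mu_c$, the point $c$ minimizes the mean loss, and every point outside $U_c$ is worse by $\Omega(r)$.

\itparagraph{Information per round.} Integrating over $a_0$ again gives
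\[
\E_{\mu_0}[\chi_c\chi_{c'}]=\frac r{\vol(X)}\int\omega(a)^2F\Bigl(\frac{\ip a{c-c'}}r\Bigr)da,\qquad F(u)=\int\Psi'(s+u)\Psi'(s)\,ds.
\]
Here $F$ is the $(d+1)$st derivative of $u\mapsto\int\Phi'(s+u)\Psi'(s)\,ds$. By~\eqref{eq:decay}, the Gram matrix of $(\chi_c)_{c\in\cN}$ in $L^2(\mu_0)$ has absolute row sums $O(r)$, and hence operator norm $O(r)$. Consequently, for every measurable $E\subseteq X$,
\begin{equation}\label{eq:bessel}
\sum_{c\in\cN}\bigl(\mu_c(E)-\mu_0(E)\bigr)^2=\sum_{c\in\cN}\bigl(\E_{\mu_0}[\chi_c\mathbb I_E]\bigr)^2=O\bigl(r\mu_0(E)\bigr).
\end{equation}
Given the seed and the past, the answers to $k$ adaptive evaluations partition $X$ into at most $2^k$ sets $E$. Relative entropy is at most the chi-square divergence, and $\mu_c\ge\mu_0/2$. So the relative entropy of these answers is at most
\[
2\sum_{E:\,\mu_0(E)>0}\frac{(\mu_c(E)-\mu_0(E))^2}{\mu_0(E)}.
\]
By~\eqref{eq:bessel}, its sum over $c$ is $O(2^kr)$. When $k=1$, both sets have $\mu_0$-measure $1/2$, and the sum over $c$ is $O(r^2\sum_c\beta((c-\rho_t)/r)^2)=O(r^2)$.

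By the chain rule, the average of $\mathrm{KL}(P_0\|P_c)$ is $O(Tr^{d+2})$ in case (a) and $O(2^kTr^{d+1})$ in case (b). Take $r$ to be a small constant times $T^{-1/(d+2)}$ or $(2^kT)^{-1/(d+1)}$, respectively. Lemma~\ref{lem:test} gives regret $\Omega(rT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
In each round draw $K$ independent boundaries from $\mu_0$. One boundary separates $\rho,\rho'\in\cC$ with probability $\E|\ip a{\rho-\rho'}|/4=\Omega(\|\rho-\rho'\|_2)$. Let $s$ be a large constant times $(\ln K)/K$. Then two points at distance at least $s/2$ have the same sign vector with probability at most $K^{-3d}$. Let $\cN=\cC\cap(s\mathbb Z)^d$ and $n=|\cN|=\Theta((K/\ln K)^d)$. For large $K$ we have $4\le n\le K^d$. Call a round \emph{bad} if two points of $\cN$ share a sign vector. This has probability at most $n^2K^{-3d}\le1/n$.

Under $P_0$, the loss of each sign vector is an independent fair bit. Under $P_c$, the bit for the sign vector of $c$ instead has mean $1/2-\epsilon$, where $\epsilon\le1/4$. The boundaries have the same law in all cases. By the chain rule, $\mathrm{KL}(P_0\|P_c)$ is $O(\epsilon^2)$ times the $P_0$-expected number of rounds in which the bit of $c$ is read. In a round that is not bad, each evaluation reads the bit of at most one $c$. A bad round contributes at most once for each $c$. Hence
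\[
\sum_c\mathrm{KL}(P_0\|P_c)=O\bigl(\epsilon^2(2T+n\cdot T/n)\bigr)=O(\epsilon^2T).
\]
Take $\epsilon$ to be a small constant times $\sqrt{n/T}$, and let $U_c$ be the open ball of radius $s/2$ about $c$. Under $P_c$, the mean loss has its minimum $1/2-\epsilon$ at $c$ and is at least $1/2-\epsilon/2$ outside $U_c$. Since $\rho_t$ is independent of $\ell_t$, Lemma~\ref{lem:test} gives regret at least $\epsilon T/4=\Omega(\sqrt{nT})$.
\end{proof}

\section{Appendix for the Cell Dispersion Recipe (Section~\ref{sec:recipe})}\label{app:recipe}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix $x\in G$. The nonconstant coefficients of $q_j$ range over a bounded set, so $q_j(x)$ has density $O(\kappa)$. Thus $x$ is in no cell with probability $O(K\kappa\gamma)$.

Let $r=1/(K\kappa)$ and $U=r(B_x-x)$. We claim that for every $\theta>0$,
\begin{equation}\label{eq:claim}
\Pr\bigl(x\text{ lies in a cell }A\text{ with }\vol(A\cap(x+U))\le\theta\vol(U)\bigr)=O(\theta).
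\end{equation}
By~\eqref{eq:box}, $\nu_0(A)\le v$ implies this volume bound with $\theta=O(L^dv/r^d)$, so the claim proves the theorem. We may assume $\theta<1$.

For $k\ge1$ and $y\in\R^d$, let $E_{k,y}$ be the set of $k$-tuples $(q_1,\dots,q_k)$ of polynomials of degree at most $\Delta$ such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item for each $j$, $\gamma<|q_j(y)|\le2\Delta r$ and the other Taylor coefficients of $q_j$ at $y$ have absolute value at most $2^\Delta$;
\item the component of $y$ in $\{\min_{j\le k}|q_j|>\gamma\}\cap(y+U)$ has volume at most $\theta\vol(U)$.
\end{enumerate}
Translation acts on coefficient vectors by a triangular matrix with unit diagonal. So the Lebesgue measure $|E_{k,y}|$ does not depend on $y$.

We average over $y\in U/2$. By (i), all these sets $E_{k,y}$ lie in one set of measure at most $(C_0r)^k$, for a constant $C_0$: the constant terms are $O(r)$ and the other coefficients are $O(1)$. Now fix a tuple. If it belongs to $E_{k,y}$ with $y\in U/2$, then $y$ lies in a component of $\{\min_j|q_j|>\gamma\}\cap U/2$ of volume at most $\theta\vol(U)$, because $U/2\subseteq y+U$. There are $O(k^d)$ components, so such points $y$ form an $O(k^d\theta)$ fraction of $U/2$. Fubini's theorem gives
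\[
|E_{k,x}|\le(C_0r)^k\,O(k^d\theta).
\]

Call a boundary \emph{active} if $|q_j(x)|\le2\Delta r$. Since $\gamma\le r$, an inactive boundary has $|q_j|>\gamma$ throughout $x+U$. On the event in~\eqref{eq:claim} there are therefore $k\ge1$ active boundaries, and they form a tuple in $E_{k,x}$. By independence and a union bound, the probability is at most
\[
\sum_{k\ge1}\binom Kk\kappa^k(C_0r)^k\,O(k^d\theta)\le O(\theta)\sum_{k\ge1}\frac{C_0^kk^d}{k!}=O(\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
Fix $x\in G$ and sort the scores at $x$. Let $r_1\le\dots\le r_{n-1}$ be the gaps between consecutive scores, in increasing order of size. We have $\Pr(r_1\le2\gamma)=O(\Lambda\gamma)$. From now on we consider the event $r_1>2\gamma$, and let $A$ be the cell of $x$.

\itparagraph{A lower bound on the volume.} Rescale $B_x$ to $[-1,1]^d$ with $x$ at the origin. The score difference that defines the $i$th gap becomes $r_i+\ip{a_i}y$, with $\|a_i\|_2\le1$. For $i\ge n$ set $r_i=\infty$ and $a_i=0$. The cell $A$ contains the convex set of $y\in[-1,1]^d$ with $\ip{a_i}y\ge-r_i/2$ for all $i$.

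Put $\tilde r_i=\min\{r_i,1\}$. Choose an orthonormal basis $e_1,\dots,e_d$ with $a_{i+1}\in\operatorname{span}(e_1,\dots,e_i)$ for $1\le i<d$. Consider the box
\[
H=\Bigl\{\sum_{k=1}^dy_ke_k:\ |y_k|\le\frac{\tilde r_{k+1}}{2d}\Bigr\}.
\]
Every $y\in H$ has $\|y\|_2\le\tilde r_{d+1}/2$. So $y\in[-1,1]^d$, and $y$ satisfies the constraints with $i\ge d+1$. It satisfies those with $2\le i\le d$ by the choice of basis. At least half of $H$ has $\ip{a_1}y\ge0$. By~\eqref{eq:box},
\[
\tilde r_2\cdots\tilde r_{d+1}=O\bigl(L^d\nu_0(A)\bigr).
\]

\itparagraph{The probability of small gaps.} Let $u_i=\min\{1,\Lambda r_i\}\le\Lambda\tilde r_i$. For fixed $0<t_1\le\dots\le t_{d+1}\le1$ we claim that
\begin{equation}\label{eq:forest}
\Pr(u_i\le t_i\text{ for all }i\le d+1)\le t_1\cdots t_{d+1}.
\end{equation}
Let $k$ be the number of $t_i$ below $1$. The pairs of scores defining $r_1,\dots,r_k$ are edges of a path, so they form a forest. There are at most $\binom n2^k$ ordered forests with $k$ edges. For a fixed one, removing leaves one at a time shows that its $i$th difference has absolute value at most $t_i/\Lambda$, for all $i$, with probability at most $\prod_{i\le k}(2\kappa t_i/\Lambda)$. Since $2\kappa\binom n2\le\Lambda$, this proves~\eqref{eq:forest}.

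If $\nu_0(A)\le v$, then $u_2\cdots u_{d+1}\le\theta$ for a fixed $\theta=O((\Lambda L)^dv)$. As $u_1$ is the smallest of the $u_i$, it follows that $u_1\cdots u_{d+1}\le\theta^{1+1/d}$. Round each $u_i\in[\gamma,1]$ up to a power of two. There are $O(L^{d+1})$ possible results, each with product at most $2^{d+1}\theta^{1+1/d}$. Summing~\eqref{eq:forest} over them gives probability $O(L^{d+1}\theta^{1+1/d})$, as required.
\end{proof}

\section{Appendix for Applications (Section~\ref{sec:apps})}\label{app:apps}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
View $D_\alpha$ as a vector indexed by unordered pairs of points, with standard basis vectors $\mathbf 1_e$. For pairs $e_1,\dots,e_4$ with $\{e_1,e_2\}\cap\{e_3,e_4\}=\emptyset$, define
\[
c(\rho)=(1-\rho)\mathbf 1_{e_1}+\rho\mathbf 1_{e_2}-(1-\rho)\mathbf 1_{e_3}-\rho\mathbf 1_{e_4},\qquad q(\rho,\alpha)=\tfrac18\ip{c(\rho)}{D_\alpha}.
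\]
Keep one of each pair $\pm c$. This gives $K\le n^8$ normalized polynomials, each affine in $\rho$ and in $\alpha$ separately. Those with $e_1=e_2$ and $e_3=e_4$ determine the order of all distances. Distinct candidate merges involve disjoint sets of pairs, so the signs also determine every comparison of merges, and hence the tree.

Let $\nu$ have density proportional to
\[
\bigl(h+\operatorname{dist}(\rho,\{0,\tfrac12,1\})\bigr)^{-1}\bigl(h+\operatorname{dist}(\alpha,\{0,1\})\bigr)^{-1}.
\]
Fix $x=(\rho,\alpha)\in G$ and let $w_1,w_2$ be the two distances in this formula. Both are at least $h/2$, since $1/h$ is even. As before, \eqref{eq:box} holds for $\nu$ and the box about $x$ with half-widths $w_1,w_2$.

\itparagraph{Densities.} The entries of $D_\alpha$ are independent and $2\kappa$-smooth. Each $c=c(\rho)$ has an entry with $|c_e|\ge1/2$, so $q(x)$ has density $O(\kappa)$.

Let $c'$ belong to another boundary $q'$. Both vectors have $\ell_1$-norm $2$. Their entries come from the list $0,\pm\rho,\pm(1-\rho),\pm1$, whose members differ by at least $w_1$. Hence $\|c'\pm c\|_1\ge w_1$ for both signs. Put $\zeta=c'_e/c_e$ and $\eta=\|c'-\zeta c\|_1$. Then $\bigl|2-2|\zeta|\bigr|\le\eta$, so $\|c'\pm c\|_1\le2\eta$ for one sign, and $\eta\ge w_1/2$. The vector $c'-\zeta c$ has at most eight nonzero entries, so one of them, at an index $e'$, has absolute value at least $w_1/16$. The $2\times2$ minor of $(c,c')$ at $e,e'$ thus has absolute value at least $w_1/32$. Conditioning on all other entries of $D_\alpha$ shows that $(q(x),q'(x))$ has joint density $O(\kappa^2/w_1)$.

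\itparagraph{The cell of $x$.} Let $r_1\le r_2\le1$ be the two smallest values of $|q_j(x)|$. Except with probability $O(K\kappa\gamma)$ we have $r_1>2\gamma$, and then $x$ lies in a cell $A$. Let $H$ be the box about $x$ with half-widths $\min\{w_i,r_2/4\}$. On $H$, every boundary other than the one attaining $r_1$ has absolute value at least $r_2/2>\gamma$.

For the remaining boundary, choose its sign so that $q(x)>\gamma$, and rescale $H$ to $[-1,1]^2$. After reflecting and possibly exchanging the coordinates,
\[
q-\gamma=a_0+a_1y_1+a_2y_2+a_3y_1y_2,\qquad a_0>0,\quad a_1\ge a_2\ge0.
\]
If $a_3\ge0$, this is positive where $y_1,y_2\ge0$. If $a_3<0$, it is positive where $0\le-y_2\le y_1$. In both cases $A$ contains an eighth of $H$. By~\eqref{eq:box},
\[
r_2\min\{1,r_2/w_1\}=O\bigl(L^2\nu(A)\bigr).
\]
So $\nu(A)\le v$ implies $r_2\le\theta$ or $r_2^2\le\theta w_1$, for a fixed $\theta=O(L^2v)$. The first event has probability $O(K\kappa\theta)$. By the joint density bound and a union bound over pairs of boundaries, the second has probability $O(K^2\kappa^2\theta)$. Adding these probabilities proves the lemma.
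\end{proof}

\end{document}
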